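# A Direct Proof of Robustness under the Intent-To-Treat Null

Claude

*Autonomous unpublished manuscript*

### Summary

We study the instrumental variable model with binary assignment $Z$, exposure $X$ and response $Y$, and baseline covariates $V$. Richardson, Evans and Robins parametrized this model so that, when $Y$ and $Z$ are independent given $V$, maximum likelihood finds no effect of $Z$ on $Y$ in the limit, even if every nuisance model is wrong. Their proof uses semiparametric efficiency theory and results from two technical reports. We give a self-contained proof using only calculus. It rests on the observation that their nuisance parameter is an odds product, up to an error that is quadratic in the intent-to-treat effect.

*Keywords and Phrases:* Instrumental Inequality; Intent-To-Treat; Model Mis-Specification; Odds Product; Score Equation.

## 1. INTRODUCTION

In a randomized trial with non-compliance, a joint likelihood for exposure and response must respect the instrumental inequalities. These inequalities tie the exposure model to the response model, so an error in the former can produce a spurious intent-to-treat (ITT) effect. Richardson, Evans and Robins (2011a), henceforth RER, constructed a parametrization that avoids this. Their Theorem 3 states that, under the ITT null, the limiting value of the fitted ITT parameter is zero.

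The proof in RER, which is the only one we know of, has four ingredients:

(i) a general theorem relating robustness to efficient influence functions, quoted from Robins, Richardson and Rotnitzky (2011);

(ii) the vanishing under the null of certain derivatives of the exposure probabilities, quoted from Richardson, Evans and Robins (2011b);

(iii) a computation of tangent spaces and projections, showing that the parametric and semiparametric influence functions agree;

(iv) a reduction to the case of a known covariate distribution, needed because the null model is not convex.

In this paper we dispense with (i), (iii) and (iv), and obtain (ii) by evaluating one integral. The theorem then follows because, under the null, the score for the ITT parameter is $Z$ times a linear function of a nuisance score.

The parametrization, and the idea of designing it so that (ii) holds, belong to RER. We have not seen the two technical reports, and so cannot compare our calculation with the one cited for (ii). For generalized linear models of $Y$ alone, robustness under a linear span condition is due to Rosenblum and van der Laan (2009). Our final step, which fits the model under the null and then checks the remaining score equation, adapts their idea. Battey and Reid (2024, Proposition 1.2) also deduce consistency from a linear relation between expected scores. Odds products were proposed as nuisance parameters, for a different problem, by Richardson, Robins and Wang (2017). No result from these papers is assumed below.

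Section 2 describes the model, and Section 3 proves the theorem. Section 4 treats RER's companion model without Defiers. The appendix shows that the same integral also gives variation independence.

## 2. THE MODEL

The variables $Z$, $X$ and $Y$ take values in $\{0,1\}$, while $V$ is arbitrary. We write $p(x_j\mid y_i,z_k)$ for $p(X=j\mid Y=i,Z=k,V=v)$, and similarly for other probabilities, usually suppressing $v$.

### 2.1. *The Parametrization*

For $i\in\{0,1\}$, let

$$
a_i\equiv p(x_1\mid y_{1-i},z_0),\qquad b_i\equiv p(x_1\mid y_i,z_1),\qquad s_i\equiv p(y_i\mid z_0),\qquad t_i\equiv p(y_i\mid z_1).
$$

The strict instrumental inequalities are $p(y_{1-i},x_j\mid z_0)+p(y_i,x_j\mid z_1)<1$ for $i,j\in\{0,1\}$. A positive distribution obeys them if and only if, for both values of $i$, the point $(a_i,b_i,s_i,t_i)$ lies in the open set

$$
\mathbb D\equiv\big\{(a,b,s,t)\in(0,1)^4 \;\big|\; a(1-s)+bt<1,\ \ (1-a)(1-s)+(1-b)t<1\big\}.
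$$

This set is invariant under $(a,b)\mapsto(1-a,1-b)$. RER (Section 6.1) replace $b_i$ by $\zeta_i\equiv\zeta(a_i,b_i,s_i,t_i)$, where

$$
\begin{aligned}
\zeta(a,b,s,t)\equiv{}&\frac{1-b}{b}\cdot\frac{1-a(1-s)-bt}{1-(1-a)(1-s)-(1-b)t}\\
&\times\Big(1+\frac{(a-b)s}{1-a}\Big)^{-\frac{a}{a-b}}\Big(1+\frac{(a-b)t}{1-a}\Big)^{\frac{b}{a-b}}\\
&\times\Big(1-\frac{(a-b)s}{a}\Big)^{-\frac{1-a}{a-b}}\Big(1-\frac{(a-b)t}{a}\Big)^{\frac{1-b}{a-b}}.
\end{aligned}\tag{1}
$$

At $a=b$ the value is defined by continuity.

### 2.2. *The Parametric Submodel*

Let $p(Z=1\mid V)=c$ be a known constant. We fit a smooth family of densities $f(o;\alpha)$ for $O=(V,Z,X,Y)$, indexed by $\alpha=(\alpha_0,\alpha_1,\alpha_2,\alpha_3,\tau)$ in an open set $A\subseteq\mathbb R^l$. The family is specified by models $\zeta_i(v;\alpha_0)$, $a_i(v;\alpha_1)$ and $f(v;\alpha_2)$ of any form, together with

$$
\operatorname{logit}p(y_1\mid z,v)=z\,m(v;\tau)+\alpha_3^Tq^*(v),\tag{2}
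$$

where $m(\cdot\,;\tau)=0$ if and only if $\tau=0$. The components of $\partial m(v;0)/\partial\tau$ are required to be linear combinations of those of $q^*(v)$. That is, for some constant matrix $B$,

$$
\partial m(v;0)/\partial\tau=Bq^*(v).\tag{3}
$$

We write $S(\alpha)\equiv\partial\log f(O;\alpha)/\partial\alpha$ for the score, with blocks $S_{\alpha_0},\dots,S_{\alpha_3},S_\tau$.

### 2.3. *The Null Hypothesis*

Let $M(0)$ be the set of laws $F$ of $O$ that obey the instrumental inequalities and satisfy $p(Z=1\mid V)=c$ and the ITT null $Y\perp\!\!\!\perp Z\mid V$. Such a law need not belong to the fitted family. The last two conditions give $p(Z=1\mid Y,V)=c$, so that

$$
Z\perp\!\!\!\perp(Y,V)\quad\text{under every }F\in M(0).\tag{4}
$$

Let $A(0)\equiv\{\alpha\in A\mid\tau=0\}$, and let $\alpha(0;F)$ be the maximizer of $E_F[\log f(O;\alpha)]$ over $A(0)$. We keep the regularity conventions implicit in RER: this maximizer, which appears in their statement, exists, and the expected log-likelihood may be differentiated under the expectation.

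## 3. ROBUSTNESS UNDER THE ITT NULL

The following is Theorem 3 of RER.

**Theorem 1** *Let $F\in M(0)$, and suppose that $E_F[S(\alpha)]=0$ has a unique solution $\alpha(F)$. Then $\alpha(F)=\alpha(0;F)$. In particular, the $\tau$-component of $\alpha(F)$ is zero.*

*Remark:* The obstacle is that $b_i$ is defined only implicitly by (1), and depends on $(\alpha_3,\tau)$ through $s_i$ and $t_i$. The next lemma shows that this dependence is of second order in $t_i-s_i$, which is the ITT effect up to sign.

**Lemma 1** *There is a smooth function $R$ on $\mathbb D$ such that*

$$
-\log\zeta(a,b,s,t)=\operatorname{logit}a+\operatorname{logit}b+(t-s)^2R(a,b,s,t).\tag{5}
$$

*Proof:* Let $L(w,u)\equiv1-a(1-w)-bu$. Then $L(s,t)>0$ by the definition of $\mathbb D$, and $L(u,u)=(1-a)(1-u)+(1-b)u>0$ for $0\le u\le1$. Being affine, $L$ is positive on the triangle with vertices $(s,s)$, $(s,t)$ and $(t,t)$. Suppressing $s$ and $t$ in the notation, define

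$$
K(a,b)\equiv\int_s^t\!\!\int_s^u\frac{ab}{L(w,u)^2}\,dw\,du
=(t-s)^2\int_0^1\!\!\int_0^\mu\frac{ab\;d\lambda\,d\mu}{L\big(s+\lambda(t-s),\,s+\mu(t-s)\big)^2}.\tag{6}
$$

The last integral is a smooth function on all of $\mathbb D$. For $a\ne b$, integrating in $w$ and then in $u$ gives

$$
K(a,b)=\int_s^t\Big\{\frac{b}{L(s,u)}-\frac{b}{L(u,u)}\Big\}\,du
=\log\frac{L(s,s)}{L(s,t)}-\frac{b}{a-b}\log\frac{L(t,t)}{L(s,s)}.\tag{7}
$$

Since $L(u,u)=1-a+(a-b)u$, this says that

$$
e^{-K(a,b)}=\frac{1-a(1-s)-bt}{1-a}\Big(1+\frac{(a-b)s}{1-a}\Big)^{-\frac{a}{a-b}}\Big(1+\frac{(a-b)t}{1-a}\Big)^{\frac{b}{a-b}}.
$$

Dividing by the same expression at $(1-a,1-b)$ and comparing with (1), we obtain

$$
\zeta=\frac{(1-a)(1-b)}{ab}\,\exp\{K(1-a,1-b)-K(a,b)\}.\tag{8}
$$

The right side is smooth on $\mathbb D$, so it also supplies the value at $a=b$. Taking logarithms and using (6) gives (5). □

*Proof of Theorem 1:* Fix $v$ and $\alpha\in A(0)$, so that $s_i=t_i$ by (2). Differentiate (5), evaluated at $(a_i,b_i,s_i,t_i)$, with respect to $(\alpha_3,\tau)$. Neither $\zeta_i$ nor $a_i$ involves these parameters, and the last term has zero derivative where $s_i=t_i$. Hence $b_i$ also has zero derivative.

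The $a_i$ and $b_i$ determine $p(x\mid y,z,v)$. Thus, in the likelihood $f(v)\,p(z)\,p(y\mid z,v)\,p(x\mid y,z,v)$, only the logistic factor $p(y\mid z,v)$ contributes to the scores for $\alpha_3$ and $\tau$. By (2) and (3), on $A(0)$ these scores are

$$
S_{\alpha_3}=\big\{Y-\operatorname{expit}\big(\alpha_3^Tq^*(V)\big)\big\}\,q^*(V),\qquad S_\tau=Z\,B\,S_{\alpha_3}.\tag{9}
$$

Now take $\alpha=\alpha(0;F)$. This point maximizes the expected log-likelihood over an open set of values of $(\alpha_0,\dots,\alpha_3)$, so $E_F[S_{\alpha_k}]=0$ for $k=0,\dots,3$. Since $S_{\alpha_3}$ is a function of $(Y,V)$, (4) and (9) give

$$
E_F[S_\tau]=c\,B\,E_F[S_{\alpha_3}]=0.
$$

Therefore $\alpha(0;F)$ solves $E_F[S(\alpha)]=0$, and by uniqueness it equals $\alpha(F)$. □

*Remark:* Membership of $M(0)$ was used only through (4). The conclusion therefore holds even if the true law violates the instrumental inequalities.

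## 4. THE MODEL WITHOUT DEFIERS

RER (Section 6.2) make the same robustness claim for a second parametrization, which applies when there are no Defiers. For fixed $i\in\{0,1\}$, now write

$$
a\equiv p(x_1\mid y_i,z_0),\qquad b\equiv p(x_1\mid y_i,z_1),\qquad r\equiv p(y_i\mid z_1)/p(y_i\mid z_0).
$$

The constraints are $a<br$ and $(1-b)r<1-a$, and the pair $(a,b)$ is replaced by

$$
\xi_i\equiv\frac{b\,\{1-(1-b)r\}}{1-b}\,r^{(1-b)/b},\qquad
\kappa_i\equiv\frac{a\,r^{(2b-1)/(b-a)}}{\{1-a-(1-b)r\}(br-a)}.
$$

(The formulae printed in RER use the ratio for $y_1$ with both values of $i$. Our argument needs only that $r=1$ under the null, so it covers either reading.)

**Theorem 2** *Theorem 1 also holds for any smooth submodel specified as in Section 2.2, but with $\xi_i(v;\alpha_0)$ and $\kappa_i(v;\alpha_1)$ in place of $\zeta_i(v;\alpha_0)$ and $a_i(v;\alpha_1)$.*

*Proof:* On $A(0)$ we have $r=1$, and hence $a<b$. At such points

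$$
\frac{\partial\log\xi_i}{\partial r}=-\frac{1-b}{b}+\frac{1-b}{b}=0,\qquad
\frac{\partial\log\kappa_i}{\partial r}=\frac{(2b-1)+(1-b)-b}{b-a}=0.
$$

Also, at $r=1$, $\xi_i=b^2/(1-b)$ has positive derivative in $b$, and $\kappa_i=a/(b-a)^2$ has positive derivative in $a$. The models for $\xi_i$ and $\kappa_i$ do not involve $(\alpha_3,\tau)$. The chain rule therefore shows that first $b$, and then $a$, has zero derivative with respect to these parameters. Thus (9) holds, and the proof ends as before. □

## APPENDIX

Theorem 1 concerns a given smooth submodel. RER assert that such submodels exist because their parameters are variation independent. Although the proof of the theorem does not need this fact, it follows quickly from (8).

**Lemma 2** *For each $(a,s,t)\in(0,1)^3$, the map $b\mapsto\zeta(a,b,s,t)$ is a bijection from $I\equiv\{b\mid(a,b,s,t)\in\mathbb D\}$ onto $(0,\infty)$. Its inverse is jointly smooth in $(\zeta,a,s,t)$.*

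*Proof:* The set $I$ is an open interval, and it contains $1-a$. By (8),

$$
-\log\zeta=\operatorname{logit}a+\operatorname{logit}b+K(a,b)-K(1-a,1-b).
$$

The integrand on the right of (6) increases with $b$, because $L$ is positive and decreases with $b$. Hence both $K(a,b)$ and $-K(1-a,1-b)$ are non-decreasing in $b$, and

$$
-\,\partial\log\zeta/\partial b\;\ge\;1/\{b(1-b)\}\;>\;0.
$$

At the upper end of $I$, either $b\to1$ or $L(s,t)\to0$. In the first case $\operatorname{logit}b\to\infty$. In the second case

$$
K(a,b)=\log\frac{L(s,s)}{L(s,t)}-\int_s^t\frac{b\,du}{L(u,u)}\;\to\;\infty,
$$

since $L(u,u)\ge(1-a)(1-u)$ for every $b$. In both cases $\zeta\to0$. The substitution $(a,b)\mapsto(1-a,1-b)$ replaces $\zeta$ by $1/\zeta$, so $\zeta\to\infty$ at the lower end of $I$. The map is therefore a bijection, and the implicit function theorem gives smoothness of its inverse. □

Consequently, any smooth models $\zeta_i(v;\alpha_0)>0$ and $a_i(v;\alpha_1)\in(0,1)$, together with (2), determine a unique smooth family $p(y,x\mid z,v;\alpha)$ of positive distributions obeying the strict instrumental inequalities.
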